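\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\DE}{\mathrm{DE}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Achieving Non-Discrimination for Every Classifier and Every Label}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The goal of pre-processing is to clean a data source once, so that whatever is later learned from it is both non-discriminatory and useful. We determine how far this goal can be reached when neither the label nor the classifier is known in advance. Fix any $k$ discrimination measures that each compare two distributions, such as risk differences of overlapping groups or path-specific causal effects. We construct one randomized transformation of the records after which every classifier has zero discrimination under all $k$ measures. Every classifier that was already non-discriminatory keeps exactly the fraction $1/(k+1)$ of its balanced accuracy above chance, for every label at once. No transformation can guarantee a larger fraction. For labels with $q$ classes and a discrimination threshold $\tau$, the optimal fraction is $\tau+(k\min\{k,q\})^{-1/2}$ up to a factor logarithmic in $k$. Finally, for classifiers of bounded VC dimension, the fraction $1/(k+1)$ is attained up to an arbitrarily small additive error from polynomially many records. This needs no distributional assumption and no access to protected attributes at prediction time.
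\end{abstract}

\section{Introduction}
A classifier can be kept from discriminating by changing its data, its training procedure, or its outputs. In-process methods \cite{agarwal} and post-process methods \cite{hardt} have strong guarantees, but they must be run for each new task by the party that builds the classifier. Pre-process methods \cite{kamiran,zemel,feldman} promise more: the owner of the data acts once, and later users need not cooperate.

Zhang, Wu and Wu \cite{zhang18} asked whether this promise holds in prediction. They showed that a classifier trained on clean data can still discriminate, and obtained a guarantee by adding a second phase that adjusts the classifier. In their setting new records reach the classifier unmodified. If the transformation is also applied to new records, it can force every classifier to be non-discriminatory. Erasing the record does this too, so the question becomes how much predictive value can survive.

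Existing answers depend on the task or on the form of the predictor. The methods of \cite{calmon,sohn} are fitted to a given label. Transfer to new labels is studied experimentally in \cite{madras}, and is bounded through reconstruction error for Lipschitz decision rules in \cite{mcnamara}. The erasure method of \cite{belrose} protects against linear predictors. The certificates of \cite{gitiaux,fare} cover all classifiers, but do not guarantee accuracy on new labels. Work on perfect privacy finds the best release for a given target \cite{rassouli} and describes the undominated releases \cite{strack}. Lechner et al.\ \cite{lechner} prove that useful representations cannot stay fair when the discrimination measure itself changes with the population or the label. To our knowledge, the basic remaining case has had no general answer: the measures are fixed, while the label and the classifier are arbitrary.

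In this paper we settle that case, exactly for the guarantee over all labels and up to a logarithm for each number of classes. We obtain three results.

(1) For any $k$ measures, one transformation makes every classifier non-discriminatory. It reproduces every non-discriminatory decision rule as a mixture of that rule, with weight $1/(k+1)$, and a lottery that ignores the individual (Theorem~\ref{thm:keep}). Its output is an ordinary record, so the rule need not be changed. The weight is optimal. For comparison, removing the measures one at a time gives $2^{-k}$.

(2) For labels with $q$ classes and threshold $\tau$, the optimal fraction of accuracy above chance is $\tau+(k\min\{k,q\})^{-1/2}$ up to a factor $O(\log(k+1))$ (Theorem~\ref{thm:main}). In particular, binary classification is almost quadratically cheaper than general decision making.

(3) The first transformation can be learned from a polynomial number of records, for all classifiers in a space of finite VC dimension (Theorem~\ref{thm:learn}). Some restriction on the classifiers is necessary for this (Proposition~\ref{prop:nolearn}).

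Several ideas are borrowed. For disjoint groups that are visible in the record, the first transformation reduces to randomized response \cite{warner} followed by resampling. Its extension to arbitrary measures uses Lewis's change of density \cite{lewis}. The second result hides a record among decoys, as in amplification by shuffling \cite{balle}; here shuffling serves to make a signed kernel nearly nonnegative. The smallest case of our impossibility bound, $k=1$ and $q=2$, is the classical bound for parity-oblivious multiplexing \cite{spekkens}. The learning algorithm follows the boosting scheme for multicalibration and calibrated multiaccuracy \cite{hebert,gopalan}.

\section{Problem Formulation}

\subsection{Notations and Preliminaries}
An individual is described by a record $X$ in a measurable space $\X$. The record may or may not contain the protected attributes. A \emph{kernel} $K$ is a randomized map, and $K(x,\cdot)$ is the distribution of its output on input $x$. For a signed measure $\nu$ and a function or kernel $g$, we write
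\[
\nu K=\int K(x,\cdot)\,\nu(dx),\qquad (Kg)(x)=\int g(z)\,K(x,dz),\qquad \nu(g)=\int g\,d\nu .
\]
A \emph{classifier} with $q$ classes is a kernel $h$ into $[q]=\{1,\dots,q\}$, viewed as a probability vector $(h_1(x),\dots,h_q(x))$. A \emph{pre-processor} is a kernel from $\X$ into any measurable space. Pre-processing by $K$ and then applying $g$ gives the classifier $Kg$. We use $|\cdot|$ for the Euclidean norm and $\TV$ for total variation distance.

We use three standard facts \cite{blm}.
\begin{enumerate}
\item[(F1)] The average of $N$ independent centered variables, each with absolute value and variance at most $k$, exceeds $1$ with probability at most $e^{-3N/(8k)}$. This is Bernstein's inequality.
\item[(F2)] If $n$ balls are thrown independently and uniformly into $q$ bins, the expected maximum load is at most $n/q+\sqrt{2(n/q)\ln q}+\frac13\ln q$. This is the corresponding maximal inequality.
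\item[(F3)] Let $W$ be a variable with $|W|\le B$. Let $\mathcal T$ be a class of $[-1,1]$-valued functions whose superlevel sets have VC dimension at most $D\ge1$. With probability at least $1-\delta$, the averages of $Wt(X)$ over $n$ independent draws are within $O\bigl(B\sqrt{(D+\ln(1/\delta))/n}\bigr)$ of their means for all $t\in\mathcal T$. This is the VC inequality integrated over level sets, under the usual measurability conditions.
\end{enumerate}

\subsection{Model Pre-Processing for Unknown Tasks}

\begin{definition}[Discrimination]
A discrimination measure is a pair of distributions $(P^+,P^-)$ on $\X$. Given $k\ge1$ such pairs, let $\nu_j=P_j^+-P_j^-$. The discrimination of a kernel $h$ is
\[
\DE(h)=\max_{1\le j\le k}\TV(P_j^+h,\,P_j^-h).
\]
For $\tau\in[0,1]$ we call $h$ \emph{$\tau$-fair} if $\DE(h)\le\tau$, and \emph{fair} if $\DE(h)=0$.
\end{definition}

If $P^\pm$ are the distributions of two groups and $h$ is binary, this is the absolute risk difference used in \cite{zhang18}. If they are the distributions of the classifier's input under a path-specific intervention and under the reference intervention, it is the absolute path-specific effect on the prediction \cite{zhang17}. Parity within strata and equalized odds for a fixed reference outcome are further examples. Measures of different kinds may be combined, and their supports may overlap arbitrarily.

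By the definition of total variation, a pre-processor $K$ is $\tau$-fair if and only if $Kg$ is $\tau$-fair for every classifier $g$. Such a pre-processor therefore needs no second phase.

\begin{definition}[Retention]
A label with $q\ge2$ classes is any variable $L\in[q]$, jointly distributed with $X$, whose classes have positive probability. The advantage of a classifier is its balanced accuracy above chance,
\[
\Adv_L(h)=\frac1q\sum_{l=1}^q\E[h_l(X)\mid L=l]-\frac1q .
\]
Let $\OPT_L$ be the supremum of $\Adv_L$ over all $\tau$-fair classifiers on $\X$. A pre-processor $K$ \emph{retains} $\rho\in[0,1]$ for $q$ classes if
\[
\sup_g\Adv_L(Kg)\ge\rho\cdot\OPT_L\quad\text{for every label $L$ with $q$ classes.}
\]
\end{definition}

The advantage is affine in $h$ and vanishes when $h$ is constant. The benchmark $\OPT_L$ is the best that any method can do with the raw record and full knowledge of the label. If $L$ were known, a pre-processor could simply release the best $\tau$-fair prediction. Retention thus measures the price of acting before the task is known.

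\begin{problem}[Pre-Process for All Tasks]\label{pb:one}
Determine $\rho^*(k,q,\tau)$, the supremum of all $\rho$ such that, for every population and every $k$ measures, some $\tau$-fair pre-processor retains $\rho$ for $q$ classes.
\end{problem}

\begin{problem}[Learn the Pre-Processor]\label{pb:two}
Construct such a pre-processor from finitely many records drawn from the distributions $P_j^\pm$, with a guarantee on new individuals.
\end{problem}

\section{Remove Discrimination for All Classifiers}

\subsection{Eliminating the Threshold}
Let $\bar\X$ consist of $\X$ and $2k$ dummy records $d_1^\pm,\dots,d_k^\pm$, and define
\[
\bar\nu_j=\nu_j+\tau\bigl(\delta_{d_j^+}-\delta_{d_j^-}\bigr),
\]
where $\delta_x$ is the point mass at $x$.

\begin{proposition}\label{prop:dummy}
A kernel $h$ on $\X$ is $\tau$-fair if and only if it has an extension to $\bar\X$ with $\bar\nu_jh=0$ for all $j$.
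\end{proposition}

\begin{proof}
If an extension exists, then $\nu_jh=\tau\bigl(h(d_j^-)-h(d_j^+)\bigr)$, so $h$ is $\tau$-fair. Conversely, let $h$ be $\tau$-fair. For $\tau=0$ any extension works. For $\tau>0$, the positive and negative parts of $\nu_jh/\tau$ have the same mass, which is at most $1$. Add a common measure to make both of them probability distributions, and take these as $h(d_j^-)$ and $h(d_j^+)$.
\end{proof}

The constructions in this section use only that each $\nu_j$ is a finite signed measure of total mass zero. We can therefore prove them for $\tau=0$, where fairness means $\nu_jh=0$ for all $j$, and then apply them to $\bar\nu$. By Proposition~\ref{prop:dummy}, the resulting pre-processor is $\tau$-fair on $\X$, and the benchmark $\OPT_L$ is unchanged.

\subsection{Keeping or Resampling a Record}
We first choose a reference distribution in which the measures are orthonormal and uniformly bounded. The next statement is Lewis's lemma \cite{lewis}, whose proof we include for completeness.

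\begin{proposition}\label{prop:lewis}
Suppose $\nu=(\nu_1,\dots,\nu_k)^\top$ has linearly independent components and density $v:\X\to\mathbb R^k$ with respect to a finite measure $\lambda$. There is an invertible matrix $A$ such that $\mu=|Av|\,\lambda$ is a probability distribution and $s=\sqrt k\,Av/|Av|$ satisfies
\[
\int ss^\top d\mu=I,\qquad s\mu=\sqrt k\,A\nu .
\]
Here $s=0$ wherever $v=0$.
\end{proposition}

\begin{proof}
By linear independence, $A\mapsto\int|Av|\,d\lambda$ is a norm on matrices. It attains a minimum on the closed set $\{\det A=1\}$. At a minimizer, put $M=\int (Av)(Av)^\top/|Av|\,d\lambda$. For any $B$ of trace zero, differentiating along $e^{tB}A$ at $t=0$ gives $\operatorname{tr}(BM)=0$. Dominated convergence justifies the differentiation. Hence $M$ is a multiple of $I$. Rescale $A$ so that $\int|Av|\,d\lambda=1$. Then $\operatorname{tr}M=1$, so $\int ss^\top d\mu=kM=I$. The second identity holds by definition.
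\end{proof}

Apply this to a basis of the span of $\nu_1,\dots,\nu_k$. If the span is zero, take $\mu$ arbitrary and $s$ empty. In all cases the components of $s\mu$ span the same space as the $\nu_j$, and
\begin{equation}\label{eq:iso}
\int s\,d\mu=0,\qquad \int ss^\top d\mu=I,\qquad |s(x)|^2\le k\quad\text{for all }x.
\end{equation}
Our first pre-processor is
\begin{equation}\label{eq:k0}
K_0(x,dz)=\frac{1}{k+1}\Bigl[\delta_x(dz)+\bigl(k-s(x)^\top s(z)\bigr)\mu(dz)\Bigr].
\end{equation}
It keeps the record with probability $1/(k+1)$. Otherwise it draws a substitute, favoring records whose vector $s$ points away from that of the individual.

\begin{theorem}\label{thm:keep}
The kernel $K_0$ is a fair pre-processor. For every fair kernel $h$, with any output space,
\begin{equation}\label{eq:mix}
(K_0h)(x)=\frac1{k+1}\,h(x)+\frac{k}{k+1}\,\mu h\qquad\text{for all }x.
\end{equation}
Consequently, for every $\tau$, one $\tau$-fair pre-processor retains $1/(k+1)$ for all $q$.
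\end{theorem}

\begin{proof}
By \eqref{eq:iso} and the Cauchy--Schwarz inequality, $K_0(x,\cdot)$ is nonnegative and has mass $1$. Again by \eqref{eq:iso},
\[
(k+1)\int s(x)K_0(x,dz)\,\mu(dx)=s(z)\mu(dz)+0-s(z)\mu(dz)=0 .
\]
Thus $\nu_jK_0=0$ for every $j$. If $h$ is fair, then $\int s(z)h(z)\,\mu(dz)=0$, and \eqref{eq:k0} gives \eqref{eq:mix}. The term $\mu h$ does not depend on $x$, so $\Adv_L(K_0h)=\Adv_L(h)/(k+1)$ for every label. Proposition~\ref{prop:dummy} gives the case $\tau>0$.
\end{proof}

Equation~\eqref{eq:mix} applies equally to scores, regression outputs and other fair representations. It also uses the same $h$ on both sides. A user who is confined to some hypothesis space therefore keeps the fraction $1/(k+1)$ relative to the best fair member of that space. For $\tau>0$, the user only has to choose in addition the decisions on the dummy records.

\subsection{Hiding a Record among Decoys}
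With few classes it is better to release many records and let the classifier vote on them. The next proposition provides a voting rule that reproduces the influence of one voter exactly.

\begin{proposition}\label{prop:vote}
Let $\pi$ be a distribution on $[q]$, let $N\ge1$, and put $\rho_1=(q(q+12N))^{-1/2}$. There are a randomized rule $G:[q]^N\to[q]$, symmetric in its arguments, and constants $c_l$ such that
\[
\Pr\bigl(G(a,A_2,\dots,A_N)=l\bigr)=\rho_1\one_{[a=l]}+c_l\qquad\text{for all }a,l\in[q],
\]
where $A_2,\dots,A_N$ are independent draws from $\pi$.
\end{proposition}

\begin{proof}
Let $B_l$ count the occurrences of $l$ among $A_2,\dots,A_N$. Let $m_l$ be a mode of $B_l$ and $M_l=\Pr(B_l=m_l)$. Adding an independent uniform variable on $[0,1]$ to $B_l$ gives a variable with density at most $M_l$ and variance at most $N\pi_l+1/12$. A density bounded by $M_l$ has variance at least $1/(12M_l^2)$. Hence $1/M_l\le\sqrt{1+12N\pi_l}$, and the Cauchy--Schwarz inequality gives $\sum_l1/M_l\le1/\rho_1$.

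Let $\theta_l=\rho_1/M_l$ if more than $m_l$ of the $N$ arguments equal $l$, and let $\theta_l=0$ otherwise. Then $\sum_l\theta_l\le1$. Let $G$ output $l$ with probability $\theta_l+(1-\sum_i\theta_i)/q$. We have
\[
\E\theta_l=\frac{\rho_1}{M_l}\Pr(B_l>m_l)+\rho_1\one_{[a=l]} .
\]
In particular $\E\sum_i\theta_i$ does not depend on $a$, and the claim follows.
\end{proof}

The idea is now to replace $k$ by $1$ in \eqref{eq:k0}. This keeps the record half of the time, but produces negative probabilities. Adding decoys makes the negative part so small that $K_0$ can repair it at negligible cost.

\begin{theorem}\label{thm:decoy}
Let $N=\lceil32k\ln(k+1)\rceil$. For any $k$ measures and any $\tau$, one $\tau$-fair pre-processor retains $1/(22\sqrt{qN})$ for every $q$ with $2\le q\le k+1$.
\end{theorem}

\begin{proof}
It suffices to treat $\tau=0$. The output is either a tuple $z=(z_1,\dots,z_N)\in\X^N$ or a blank symbol $\bot$.

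\emph{A signed kernel.} Put $b(z)=\frac1N\sum_is(z_i)$. Let $J_x$ be the distribution of the tuple that has $x$ in a uniformly random position and independent draws from $\mu$ elsewhere. Define
\[
U(x,dz)=\tfrac12\Bigl[J_x(dz)+\bigl(1-s(x)^\top b(z)\bigr)\mu^N(dz)\Bigr].
\]
Each $U(x,\cdot)$ is a signed measure of mass $1$. We have
\[
\int s(x)J_x(dz)\,\mu(dx)=b(z)\mu^N(dz),\qquad \int s(x)\bigl(1-s(x)^\top b(z)\bigr)\mu(dx)=-b(z).
\]
Therefore $\nu_jU=0$ for every $j$.

\emph{Repairing the sign.} Let $D_z(x)=\max\{s(x)^\top b(z)-1,0\}$, so that $2U(x,dz)\ge-D_z(x)\mu^N(dz)$. Fix $x$. Under $\mu^N$ the variables $s(x)^\top s(z_i)$ satisfy the conditions of (F1), by \eqref{eq:iso}. Since $D_z(x)\le k$,
\[
\int D_z(x)\,\mu^N(dz)\le k\,e^{-3N/(8k)}\le(k+1)^{-11}\qquad\text{for every }x.
\]
Put $e_z=(k+1)K_0D_z$ and $\eta=(k+1)^{-10}$. Equation~\eqref{eq:k0}, Theorem~\ref{thm:keep} and the last bound give, respectively,
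\[
e_z\ge D_z,\qquad \nu_j(e_z)=0,\qquad \int e_z(x)\,\mu^N(dz)\le\eta .
\]
Define a kernel by $V(x,dz)=\eta^{-1}e_z(x)\mu^N(dz)$ on tuples, with the remaining mass on $\bot$. The measure $\nu_jV$ vanishes on tuples and has total mass zero, so $V$ is fair. Hence
\[
K=\frac{2U+\eta V}{2+\eta}
\]
is nonnegative, has mass $1$, and is fair.

\emph{Retention.} Fix a label $L$ and a fair classifier $h$. Take $G$ from Proposition~\ref{prop:vote} with $\pi=\mu h$. Let $g$ apply $h$ independently to $z_1,\dots,z_N$ and pass the results to $G$. Let $g(\bot)$ be arbitrary. Then $J_x(g)=\rho_1h(x)+c$.

Integrating $g$ over all coordinates but $z_i$ leaves a linear function of $h(z_i)$. Since $h$ is fair, $\int s(z_i)g_l(z)\,\mu^N(dz)=0$ for all $i$ and $l$. So $Ug$ equals $\rho_1h/2$ plus a constant vector, and
\[
\Adv_L(Kg)=\frac{\rho_1\Adv_L(h)+\eta\Adv_L(Vg)}{2+\eta}.
\]
The $q$ classifiers obtained by cyclically shifting the output of $Vg$ are fair, and their advantages sum to zero. Thus $\Adv_L(Vg)\ge-(q-1)\OPT_L$. Taking the supremum over $h$ shows that $K$ retains $(\rho_1-\eta(q-1))/(2+\eta)$.

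Finally, $q\le k+1\le N\le32(k+1)^2$ gives $\rho_1\ge(13qN)^{-1/2}\ge(k+1)^{-3/2}/21$. Hence $\eta(q-1)\le(k+1)^{-9}\le\rho_1/2$. The retention is at least $\rho_1/6\ge1/(22\sqrt{qN})$.
\end{proof}

\section{Bound the Price of Pre-Processing}
We now show that these constructions cannot be substantially improved, whatever the output space or the computational resources. The obstruction already occurs for risk differences. It applies to every population in which the group is recorded and some attribute has a continuous distribution.

\begin{proposition}\label{prop:upper}
Suppose the record determines a group $C\in\{0,\dots,k\}$, where group $j$ has probability $p_j>0$ and distribution $P_j$. Take the measures $(P_j,P_0)$ for $j=1,\dots,k$. Suppose some function $u(X)\in\mathbb Z_q$ is uniform within each group. If a $\tau$-fair pre-processor retains $\rho$ for $q$ classes, then
\begin{equation}\label{eq:upper}
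\rho\le\frac{k\tau+\Lambda-(k+1)/q}{(k+1)(1-1/q)},
\end{equation}
where $\Lambda$ is the expected maximum load of $k+1$ uniform balls in $q$ bins.
\end{proposition}

\begin{proof}
Let $p=\min_jp_j$. For $\sigma\in\mathbb Z_q^{k+1}$, let the label $L_\sigma$ equal $u(X)+\sigma_C$ with probability $p/p_C$, and an independent uniform value otherwise. This label is uniform, so its balanced accuracy is ordinary accuracy. For a classifier $h$ with prediction $\tilde L$,
\begin{equation}\label{eq:adv}
\Adv_{L_\sigma}(h)=p\sum_{j=0}^k\Bigl(\Pr\bigl(\tilde L=u(X)+\sigma_j\mid C=j\bigr)-\frac1q\Bigr).
\end{equation}
The classifier $u(X)+\sigma_C$ is fair, so $\OPT_{L_\sigma}\ge p(k+1)(1-1/q)$.

Let $K$ be $\tau$-fair. Let $m_j(z)$ be the density of $P_jK$ with respect to a common dominating measure. Let $\alpha_j(i\mid z)$ be the probability that $u(X)=i$, given $C=j$ and output $z$. For any classifier $Kg$, the sum of the probabilities in \eqref{eq:adv} is at most
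\[
\int\max_l\sum_jm_j(z)\,\alpha_j(l-\sigma_j\mid z)
\;\le\; k\tau+\int m_0(z)\max_l\sum_j\alpha_j(l-\sigma_j\mid z).
\]
Here we used $m_j\le m_0+(m_j-m_0)_+$ and $\int(m_j-m_0)_+\le\tau$.

Now draw $\sigma$ uniformly. For fixed $z$, draw $I_j\sim\alpha_j(\cdot\mid z)$ independently of each other and of $\sigma$. The values $I_j+\sigma_j$ are independent and uniform. By Jensen's inequality,
\[
\E_\sigma\max_l\sum_j\alpha_j(l-\sigma_j\mid z)\le\E\max_l\sum_j\one_{[I_j+\sigma_j=l]}=\Lambda .
\]
So for some $\sigma$ we have $\sup_g\Adv_{L_\sigma}(Kg)\le p\,(k\tau+\Lambda-(k+1)/q)$. Dividing by the bound on $\OPT_{L_\sigma}$ gives \eqref{eq:upper}.
\end{proof}

Together with the previous section, this answers Problem~\ref{pb:one}.

\begin{theorem}\label{thm:main}
For all $k\ge1$,
\[
\inf_{q\ge2}\rho^*(k,q,0)=\frac1{k+1},
\]
and $\rho^*(1,q,0)=1/2$ for every $q$. Moreover, there are absolute constants $c_1,c_2>0$ such that, for all $k$, $q$ and $\tau$,
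\[
c_1\left(\tau+\frac{1}{\sqrt{k\min\{k,q\}\ln(k+1)}}\right)\le\rho^*(k,q,\tau)\le c_2\left(\tau+\frac{\ln(k+1)}{\sqrt{k\min\{k,q\}}}\right).
\]
For binary labels, $\rho^*(k,2,\tau)\le2\tau+1/\sqrt{k+1}$. The lower bound is attained by one pre-processor that does not depend on $q$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:keep} gives $\rho^*\ge1/(k+1)$. As $q\to\infty$ we have $\Lambda\to1$, so at $\tau=0$ the bound \eqref{eq:upper} tends to $1/(k+1)$. For $k=1$ we have $\Lambda=1+1/q$, and at $\tau=0$ the bound equals $1/2$.

Revealing the record with probability $\tau$, and otherwise releasing $\bot$, is $\tau$-fair and retains $\tau$. Choose uniformly among this pre-processor and those of Theorems~\ref{thm:keep} and~\ref{thm:decoy}, and release the choice with the output. The mixture is $\tau$-fair and retains at least one third of what each component retains. This gives the lower bound, using Theorem~\ref{thm:decoy} for $q\le k+1$ and Theorem~\ref{thm:keep} otherwise.

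For the upper bound with $q\le k+1$, substitute (F2) into \eqref{eq:upper}. For $q>k+1$, the maximum load is at least $t\ge1$ with probability at most $q\binom{k+1}{t}q^{-t}\le(k+1)/t!$. Hence $\Lambda=O(\ln(k+1))$. For $q=2$, the quantity $\Lambda-(k+1)/2$ is the mean absolute deviation of a symmetric binomial variable, which is at most $\sqrt{k+1}/2$.
\end{proof}

\section{Learn the Pre-Processor from Data}
We turn to Problem~\ref{pb:two}. In this section classifiers are binary, and we identify them with their probability of a positive decision.

The setting of \cite{zhang18}, with one recorded protected attribute and the risk difference, has a direct solution. Let $\hat K$ keep the record with probability $1/2$, and otherwise substitute a uniform training record from the other group. With $\hat\nu$ denoting the empirical version of $\nu$, every classifier satisfies
\[
\nu(\hat Kh)=\tfrac12\bigl(\nu(h)-\hat\nu(h)\bigr).
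\]
Discrimination in prediction is then pure sampling error, and the classifier's error bias plays no role.

In general the function $s$ is unknown, and it cannot be estimated accurately without assumptions. Algorithm~\ref{alg} instead finds a surrogate that passes two kinds of tests: those in the hypothesis space $\Hc$, and $k$ tests derived from the surrogate itself.

We assume that records can be drawn from each $P_j^\pm$. For causal measures, this requires the two interventional distributions to be available from the data or from a causal model. An \emph{example} $(X,S)$ is generated by choosing one of the $2k$ distributions uniformly and drawing $X$ from it. If $P_j^\pm$ was chosen, $S\in\mathbb R^k$ has $j$th coordinate $\pm2k$ and all other coordinates zero. Then $\nu_j(t)=\E[S_jt(X)]$ for every bounded function $t$.

\begin{algorithm}[ht]
\DontPrintSemicolon
Set $\gamma=\varepsilon\tau/(5k)$, and let $r:\X\to[-2k,2k]^k$ be the zero function.\;
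Draw $n$ fresh examples. Write $\hat\E$ for their average and $\hat P$ for the empirical distribution of their records.\;
Let $\lambda$ be $\hat P$ plus a unit mass at each dummy record. Put $v=r-\hat\E r$ on $\X$, and let $v(d_j^\pm)$ be $\pm\tau$ times the $j$th unit vector. Set $\tilde\nu=v\lambda$.\;
Obtain $A,\mu,s$ for $\tilde\nu$ from Proposition~\ref{prop:lewis}. Put $a(x)=\sqrt k\,A^\top s(x)$, and $t_l=2\tau a_l/k$ for $l=1,\dots,k$.\;
If $|\hat\E[(S_j-r_j)t]|>\gamma$ for some $j$ and some $t\in\Hc\cup\{1,t_1,\dots,t_k\}$, add $\pm\gamma t/2$ to $r_j$ with the sign of this average, clip $r_j$ to $[-2k,2k]$, and return to line 2.\;
Output the kernel $\hat K$ given by \eqref{eq:k0} with the current $\mu$ and $s$.\;
\caption{Learning a pre-processor for all labels.}\label{alg}
\end{algorithm}

The dummy records make the components of $\tilde\nu$ linearly independent, so line 4 is well defined. The function $s$ can be evaluated on any new record. The search over $\Hc$ in line 5 is a weighted classification problem. No downstream label is used.

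\begin{theorem}\label{thm:learn}
Let $\Hc$ be a space of $\{0,1\}$-valued classifiers with VC dimension $d$, and let $\tau,\varepsilon,\delta\in(0,1/2]$. For a suitable $n$, with probability at least $1-\delta$, Algorithm~\ref{alg} stops after drawing
\[
O\left(\frac{k^8}{(\varepsilon\tau)^4}\Bigl(d+k^2+\ln\frac{k}{\varepsilon\tau\delta}\Bigr)\right)
\]
records, and its output has the following properties.
\begin{enumerate}
\item[(a)] Every $g:\bar\X\to[0,1]$ whose restriction to $\X$ is in $\Hc$ satisfies $\DE(\hat Kg)\le\tau+\varepsilon$.
\item[(b)] Every $\tau$-fair $h\in\Hc$ has an extension $g$ and a constant $c$ such that
\[
\Bigl|(\hat Kg)(x)-\frac{h(x)}{k+1}-c\Bigr|\le\varepsilon\qquad\text{for all }x\in\X .
\]
In particular, $\Adv_L(\hat Kg)\ge\Adv_L(h)/(k+1)-\varepsilon$ for every binary label $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The tests are bounded.} By Proposition~\ref{prop:lewis}, $s(x)^\top s(z)\,\mu(dz)=a(x)^\top\tilde\nu(dz)$. At a dummy record this gives $\tau|a_j(x)|\le k\,\mu(\{d_j^\pm\})$. Summing over the $2k$ dummy records,
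\begin{equation}\label{eq:abound}
\sum_l|a_l(x)|\le\frac{k}{2\tau}.
\end{equation}
Hence $|t_l|\le1$. The same identity gives
\begin{equation}\label{eq:kg}
(k+1)(\hat Kg)(x)=g(x)+k\mu(g)-a(x)^\top\tilde\nu(g).
\end{equation}

\emph{Termination.} In each round, $r$ is fixed before the examples are drawn. Let $\mathcal T_r$ consist of all $[-1,1]$-valued functions of the form $\beta^\top y/|My|$, with value zero at $y=0$. Here $y=r(x)-w$, the vectors $\beta,w$ are arbitrary, and $M$ is invertible. Every $t_l$ lies in $\mathcal T_r$.

The superlevel set at height $\theta$ of such a function is determined by the signs of $\beta^\top y$, $|My|^2$ and $(\beta^\top y)^2-\theta^2|My|^2$. These are polynomials of degree at most two in $r(x)\in\mathbb R^k$. The superlevel sets therefore have VC dimension $O(k^2)$.

Let $T=\lceil16k^2/\gamma^2\rceil+1$, and let $n$ be a sufficiently large constant times $k^2\gamma^{-2}(d+k^2+\ln(kT/\delta))$. By (F3) and a union bound, with probability at least $1-\delta$, each of the first $T$ rounds satisfies
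\begin{equation}\label{eq:unif}
|(\hat\E-\E)[S_jt]|\le\gamma/4,\qquad|(\hat\E-\E)[r_jt]|\le\gamma/4
\end{equation}
for all $j$ and all $t\in\Hc\cup\{1\}\cup\mathcal T_r$. Assume this event.

At an update, $\E[(S_j-r_j)t]$ has the sign of its empirical version and absolute value at least $\gamma/2$. The update therefore decreases $\E|S-r(X)|^2$ by at least $\gamma^2/2-\gamma^2/4=\gamma^2/4$. Clipping cannot increase this quantity. Its initial value is $4k^2$, so the algorithm stops within $T$ rounds. The product $nT$ gives the stated number of records.

\emph{The guarantees.} Consider the last round and let $\Delta=\bar\nu-\tilde\nu$. This vector measure is supported on $\X$ and has total mass zero. For a test $t$,
\[
\Delta_j(t)=\E[S_jt]-\hat\E[r_jt]+(\hat\E r_j)(\hat\E t).
\]
The stopping condition and \eqref{eq:unif} bound the first difference by $5\gamma/4$ in absolute value. Taking $t=1$ and using $\E S_j=0$ also gives $|\hat\E r_j|\le5\gamma/4$. Thus
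\[
|\Delta_j(t)|\le\eta:=\frac{5\gamma}2=\frac{\varepsilon\tau}{2k}\qquad\text{for all }t\in\Hc\cup\{t_1,\dots,t_k\}.
\]

Let $g$ be as in (a). Then $|\tilde\nu_l(g)|\le1+\tau+\eta\le3$. Each $\tilde\nu_j$ has total mass zero, so $\tilde\nu_j\hat K=0$ by Theorem~\ref{thm:keep}. Using \eqref{eq:kg},
\[
|\bar\nu_j(\hat Kg)|=|\Delta_j(\hat Kg)|\le\frac1{k+1}\Bigl(\eta+3k\cdot\frac{k\eta}{2\tau}\Bigr)\le\frac{2k\eta}{\tau}=\varepsilon .
\]
The dummy records contribute at most $\tau$ in absolute value to $\bar\nu_j(\hat Kg)$, which proves (a).

For (b), extend $h$ to $g$ by Proposition~\ref{prop:dummy}. Then $\bar\nu(g)=0$, so $|\tilde\nu_l(g)|\le\eta$ for each $l$. By \eqref{eq:abound} and \eqref{eq:kg}, the claim holds with $c=k\mu(g)/(k+1)$.
\end{proof}

The guarantee is uniform over $\Hc$, so the classifier may be chosen adversarially after seeing the data and the pre-processor. It cannot be extended to all classifiers with a sample size independent of $\X$, except at the trivial retention $\tau$. A related limitation on certificates appears in \cite{gitiaux}.

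\begin{proposition}\label{prop:nolearn}
Let $k=1$ and $\tau>0$. Suppose that, on every finite record space, an algorithm draws $n$ records from each of $P^\pm$ and returns a pre-processor that is $\tau$-fair with probability at least $1-\delta$. For every $\xi>0$ there is a population on which, with probability at least $1-2\delta-\xi$, its output retains no more than $\tau$ for binary labels.
\end{proposition}

\begin{proof}
Let $X$ be uniform on $[M]$, with $M$ even. Let $R$ be a uniformly random subset of size $M/2$, and let $P^+$ and $P^-$ be uniform on $R$ and its complement. Let $R'$ be a conditionally independent copy of $R$ given the data. With probability at least $1-2\delta$, the output $\hat K$ is $\tau$-fair for the measure defined by $R$ and also for the one defined by $R'$.

The data fix the membership of at most $2n$ points, so $|R\cap R'|/M\to1/4$ in probability as $M\to\infty$. For large $M$, the classifier $\one_{R'}$ is therefore $\tau$-fair for $(P^+,P^-)$ with probability at least $1-\xi$.

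When all these events hold, take the label $L=\one_{R'}(X)$. Then $\OPT_L=1/2$, while fairness for $R'$ gives $\Adv_L(\hat Kg)\le\tau/2$ for every $g$. Averaging over $R$ yields a fixed population with the stated property.
\end{proof}

\section{A Worked Example}
Let the record consist of independent uniform signs $C_1,C_2,Z$, and require zero risk difference for each of $C_1$ and $C_2$. Here $\mu$ is the population distribution and $s=(C_1,C_2)^\top$. The pre-processor $K_0$ keeps the record with probability $1/3$. Otherwise it redraws $Z$ and flips protected attributes: both with probability $1/3$, and each one alone with probability $1/6$.

Table~\ref{tab} compares $K_0$ with two natural alternatives. The first applies \eqref{eq:k0} to one measure after the other. The second treats the four intersections as disjoint groups. All three are fair. Both labels in the table have a perfect fair classifier, and the entries are the exact fractions of its advantage that remain. The last row shows why overlapping groups cannot be reduced to disjoint ones: doing so can destroy a fair classifier completely.

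\begin{table}[ht]
\centering
\caption{Fraction of the advantage kept by a perfect fair classifier.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Pre-processor & Label $Z$ & Label $C_1C_2$\\ \hline
Theorem~\ref{thm:keep} & $1/3$ & $1/3$\\ \hline
One measure at a time & $1/4$ & $1/4$\\ \hline
Intersections as groups & $1/4$ & $0$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}
Pre-processing alone, applied to new records as well as training records, can guarantee non-discrimination for every classifier while remaining useful for every label. For $k$ measures, the best fraction of the fair advantage that can be promised is exactly $1/(k+1)$. For binary labels it lies between $\Omega((k\log(k+1))^{-1/2})$ and $(k+1)^{-1/2}$. These bounds also limit every task-agnostic method of learning fair representations.

We have not closed the logarithmic gap for a fixed number of classes. Our accuracy guarantees concern balanced accuracy, and they do not promise an improvement over the best constant decision under strongly asymmetric costs. Better retention under assumptions on the family of future labels is a natural next question.

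\begin{thebibliography}{99}\small
\bibitem{agarwal} A.~Agarwal, A.~Beygelzimer, M.~Dud\'ik, J.~Langford, and H.~Wallach. A reductions approach to fair classification. \emph{ICML}, 2018.
\bibitem{balle} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. The privacy blanket of the shuffle model. \emph{CRYPTO}, 2019.
\bibitem{belrose} N.~Belrose, D.~Schneider-Joseph, S.~Ravfogel, R.~Cotterell, E.~Raff, and S.~Biderman. LEACE: Perfect linear concept erasure in closed form. \emph{NeurIPS}, 2023.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{calmon} F.~Calmon, D.~Wei, B.~Vinzamuri, K.~N. Ramamurthy, and K.~Varshney. Optimized pre-processing for discrimination prevention. \emph{NeurIPS}, 2017.
\bibitem{feldman} M.~Feldman, S.~Friedler, J.~Moeller, C.~Scheidegger, and S.~Venkatasubramanian. Certifying and removing disparate impact. \emph{KDD}, 2015.
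\bibitem{gitiaux} X.~Gitiaux and H.~Rangwala. Learning smooth and fair representations. \emph{AISTATS}, 2021.
\bibitem{gopalan} P.~Gopalan, L.~Hu, M.~Kim, O.~Reingold, and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. \emph{ITCS}, 2023.
\bibitem{hardt} M.~Hardt, E.~Price, and N.~Srebro. Equality of opportunity in supervised learning. \emph{NeurIPS}, 2016.
\bibitem{hebert} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem{fare} N.~Jovanovi\'c, M.~Balunovi\'c, D.~Dimitrov, and M.~Vechev. FARE: Provably fair representation learning with practical certificates. \emph{ICML}, 2023.
\bibitem{kamiran} F.~Kamiran and T.~Calders. Classifying without discriminating. \emph{IC4}, 2009.
\bibitem{lechner} T.~Lechner, S.~Ben-David, S.~Agarwal, and N.~Ananthakrishnan. Impossibility results for fair representations. arXiv:2107.03483, 2021.
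\bibitem{lewis} D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica}, 63, 1978.
\bibitem{madras} D.~Madras, E.~Creager, T.~Pitassi, and R.~Zemel. Learning adversarially fair and transferable representations. \emph{ICML}, 2018.
\bibitem{mcnamara} D.~McNamara, C.~S. Ong, and R.~Williamson. Costs and benefits of fair representation learning. \emph{AIES}, 2019.
\bibitem{rassouli} B.~Rassouli and D.~G\"und\"uz. On perfect privacy. \emph{IEEE Journal on Selected Areas in Information Theory}, 2, 2021.
\bibitem{sohn} J.~Sohn, G.~Lin, and Q.~Song. Task-tailored pre-processing: Fair downstream supervised learning. arXiv:2601.11897, 2026.
\bibitem{spekkens} R.~Spekkens, D.~Buzacott, A.~Keehn, B.~Toner, and G.~Pryde. Preparation contextuality powers parity-oblivious multiplexing. \emph{Physical Review Letters}, 102, 2009.
\bibitem{strack} P.~Strack and K.~H. Yang. Privacy-preserving signals. \emph{Econometrica}, 92, 2024.
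\bibitem{warner} S.~Warner. Randomized response: A survey technique for eliminating evasive answer bias. \emph{Journal of the American Statistical Association}, 60, 1965.
\bibitem{zemel} R.~Zemel, Y.~Wu, K.~Swersky, T.~Pitassi, and C.~Dwork. Learning fair representations. \emph{ICML}, 2013.
\bibitem{zhang17} L.~Zhang, Y.~Wu, and X.~Wu. A causal framework for discovering and removing direct and indirect discrimination. \emph{IJCAI}, 2017.
\bibitem{zhang18} L.~Zhang, Y.~Wu, and X.~Wu. Achieving non-discrimination in prediction. \emph{IJCAI}, 2018.
\end{thebibliography}

\end{document}
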